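\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}

\title{An Elementary Solution of the Transverse-Field\\ Hopfield Model at Low Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the solution, due to Nishimori and Nonomura, of the Hopfield model with finitely many random binary patterns in a transverse field $\Delta$. The quantum part of the proof uses only Gaussian integration and Jensen's inequality for real numbers. It applies at every temperature, and it also gives the free energy for $p=o(N)$ patterns on $N$ sites. For $p=\alpha N$ we treat the ground state in the limit $N\to\infty$ followed by $\alpha\to0$, with $(1-\Delta)/\sqrt\alpha$ fixed. On the scale $\alpha^{1/4}$, the overlaps then show paramagnetic, spin-glass and retrieval regimes, separated by $\Delta\simeq1+2\sqrt\alpha$ and $\Delta\simeq1-2.21\sqrt\alpha$. These lines correct the ones obtained from the approximate equations of state of the same authors. The phase diagram at fixed $\alpha>0$ is not determined.

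\medskip\noindent
Keywords: Hopfield model, transverse field, mean-field theory, Gaussian measurement, ground state
\end{abstract}

\section{Introduction}

The equilibrium theory of associative memory goes back to the analysis of the Hopfield model by Amit, Gutfreund and Sompolinsky \cite{AGS}. With finitely many patterns, the free energy is the minimum of an explicit function of the overlaps. With extensively many, the replica method predicts retrieval, spin-glass and paramagnetic phases.

Nishimori and Nonomura \cite{NN} asked what happens when the noise is of quantum origin. Their Hamiltonian is
\begin{equation}
 \HH=-\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z-\Delta\sum_{i=1}^N\sigma_i^x,
 \qquad J_{ij}=\frac1N\,\xi_i\cdot\xi_j ,
 \label{H}
\end{equation}
where $\Delta>0$ and the vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent and uniform on $\{\pm1\}^p$. Their exact result concerns finite $p$: the classical free energy remains valid if each local field $h$ is replaced by $\sqrt{h^2+\Delta^2}$. This gives the critical line $\tanh\beta\Delta=\Delta$, and mixed states that respond to $\Delta$ as the classical ones respond to temperature. Their derivation takes a saddle point in the Trotter representation and checks, partly numerically, that it is locally stable.

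Shcherbina and Tirozzi \cite{ST} proved the free-energy formula, with an error $O((p/N)^{1/3})$, by the method of approximating Hamiltonians \cite{Bog}. They add random fields, bound a Duhamel correlation function on average over these fields, and pass to ordinary fluctuations through a commutator estimate. Such fields are also used in a recent extension to biased patterns \cite{MW}. General results on quantum mean-field systems offer other routes for finite $p$. They rest on controlling the Trotter limit \cite{TC}, on coherent states in sectors of fixed total spin \cite{Lieb}, or on the quantum de Finetti theorem \cite{FSV}.

The proof below needs none of these tools, and it does not estimate any correlation function. We measure the overlaps with a Gaussian error of size $N^{-1/2}$. This is precise enough to linearize the interaction, yet it changes the energy by only $O(p)$. The energy computation is a form of the IMS localization formula \cite{CFKS}, and our use of Jensen's inequality is borrowed from the thermodynamics of feedback control \cite{SU}. Noisy observation has been used for classical mean-field bounds in Ref.~\cite{Eldan}. What we add is the combination of these ideas into inequality (\ref{main}).

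Reference \cite{NN} also gives a ground-state phase diagram for $p=\alpha N$, with the spin-glass boundary $\Delta=1+\sqrt\alpha$. It was derived under the replica-symmetric and static approximations and was not claimed to be exact. Replica calculations without the static approximation find quantitative deviations \cite{OK,HK}. We shall see that this diagram is not a true statement about (\ref{H}), even to leading order near $(\alpha,\Delta)=(0,1)$. We prove a corrected version in that limit only.

The finite-$p$ solution is proved in \S2.1--\S2.3, and the mixed states are treated in \S2.4. These parts use no cited result, except for a standard norm bound in the extension to $p=o(N)$. In \S3 the same inequality is applied to the ground state at small $\alpha$. Section 4 discusses the results, and the Appendix contains the estimates on random patterns needed in \S3.

\section{Finitely Many Patterns}

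\subsection{Formulation}

Write $\alpha=p/N$ and $T=1/\beta$. Let $F=-(T/N)\log\Tr e^{-\beta\HH}$ be the free energy per spin. Quantities at $T=0$ are defined as limits at fixed $N$. The overlap operator and the correlation matrix of the patterns are
\[
 M=\frac1N\sum_i\xi_i\sigma_i^z,\qquad A=\frac1N\sum_i\xi_i\xi_i^{\mathsf T}.
\]
The components of $M$ commute, and $|M|^2\le\|A\|$. The interaction term of (\ref{H}) equals $p/2-N|M|^2/2$. For $m\in\mathbb R^p$ we introduce the usual linearized Hamiltonian
\begin{equation}
 \HH(m)=\HH-\frac p2+\frac N2|M-m|^2
 =\frac N2|m|^2-\sum_i\bigl[(\xi_i\cdot m)\sigma_i^z+\Delta\sigma_i^x\bigr].
 \label{Hm}
\end{equation}
Its spins are independent, so its free energy per spin is
\begin{equation}
 f_N(m)=\frac{|m|^2}2-\frac1N\sum_i\phi(\xi_i\cdot m),
 \qquad \phi(h)=T\log2\cosh\beta\sqrt{h^2+\Delta^2}.
\end{equation}
Since $\HH\le\HH(m)+p/2$, we have $F\le f_N(m)+\alpha/2$ for every $m$. The task is to find a matching lower bound.

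\subsection{Lower bound on the free energy}

Define the diagonal operators
\[
 K_m=\Bigl(\frac N{2\pi}\Bigr)^{p/4}e^{-N|M-m|^2/4},
 \qquad\text{so that}\qquad\int K_m^2\,\dd m=1 .
\]
Under the weight $K_m^2$, the term $N|M-m|^2/2$ in (\ref{Hm}) has mean $p/2$. If two configurations $\sigma,\sigma'$ differ at one site, their overlaps are at squared distance $4p/N^2$, and hence $\int K_m(\sigma)K_m(\sigma')\,\dd m=e^{-\alpha/2}$. These two facts give the diagonal and the off-diagonal entries of the identity
\begin{equation}
 \int K_m\HH(m)K_m\,\dd m-\HH=(1-e^{-\alpha/2})\,\Delta\sum_i\sigma_i^x .
 \label{IMS}
\end{equation}
The right-hand side is at most $p\Delta/2$.

Let $T>0$. Let $|a\rangle$ run over an orthonormal eigenbasis of $\HH$, and $|b\rangle$ over one of $\HH(m)$. Denote the energies by $E_a,E_b$ and the Gibbs weights by
\[
 w_a=e^{\beta(NF-E_a)},\qquad w_b=e^{\beta(Nf_N(m)-E_b)} .
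\]
Then $w_a|\langle b|K_m|a\rangle|^2$ is a probability density on the triples $(a,m,b)$. We write $\langle\cdots\rangle$ for its average. The variable $m$ is distributed as $M$ in the Gibbs state of $\HH$, plus an independent Gaussian error of variance $1/N$ in each component. Equation (\ref{IMS}) gives $\langle E_b-E_a\rangle\le p\Delta/2$. By Jensen's inequality,
\begin{align}
 \beta N\Bigl(\langle f_N(m)\rangle-F-\frac{\alpha\Delta}2\Bigr)
 &\le\Bigl\langle\log\frac{w_b}{w_a}\Bigr\rangle
 \le\log\Bigl\langle\frac{w_b}{w_a}\Bigr\rangle\nonumber\\
 &=\log\int\sum_bw_b\langle b|K_m^2|b\rangle\,\dd m
 \le\log\int\|K_m\|^2\,\dd m .
 \label{Jensen}
\end{align}
Because $|M-m|^2\ge\frac{\alpha}{1+\alpha}|m|^2-\alpha|M|^2$, the last integral is at most $(1+1/\alpha)^{p/2}e^{p\|A\|/2}$. We have proved
\begin{equation}
 \langle f_N(m)\rangle-\frac\alpha2\Bigl[\Delta+T\|A\|+T\log\Bigl(1+\frac1\alpha\Bigr)\Bigr]
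 \le F\le\min_mf_N(m)+\frac\alpha2 .
 \label{main}
\end{equation}
This holds for all $N$, all $p$ and every choice of patterns. By continuity it holds at $T=0$ as well.

\subsection{Equilibrium states and the critical line}

Let $\av{\cdots}$ denote the average over the patterns, and put
\begin{equation}
 f(m)=\frac{|m|^2}2-T\av{\log2\cosh\beta\sqrt{(\xi\cdot m)^2+\Delta^2}} .
 \label{f}
\end{equation}
We locate its minima by concavity, as in Ref.~\cite{ST}. We have $\phi'(h)=h\chi(h)$, where
\[
 \chi(h)=\frac{\tanh\beta\sqrt{h^2+\Delta^2}}{\sqrt{h^2+\Delta^2}}
\]
decreases strictly to zero as $|h|$ grows. Thus $\phi$ is strictly concave in $h^2$, and $f(m)\ge|m|^2/2-\phi(|m|)$. Equality holds exactly when $(\xi\cdot m)^2$ does not depend on $\xi$, that is, when $m$ has at most one nonzero component. The minimizers are therefore the points $\pm m_*e_\mu$ on the coordinate axes. Here $m_*$ is the positive root of $\chi(m_*)=1$ if $\chi(0)>1$, and $m_*=0$ otherwise. The minimum $f_*=m_*^2/2-\phi(m_*)$ does not depend on $p$, and $f_N(m_*e_1)=f_*$ for every $N$.

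For fixed $p$, the law of large numbers for the $2^p$ values of $\xi_i$ gives $|f_N(m)-f(m)|\le o(1)(1+|m|)$. Both $\langle|m|\rangle$ and $\|A\|$ are bounded, so (\ref{main}) yields
\[
 f_*\le\langle f(m)\rangle\le F+o(1)\le f_*+o(1).
\]
By Markov's inequality, $m$ concentrates on the minimizers of $f$. So does $M$, since the Gaussian error tends to zero.

If $p$ grows, concavity gives $f_N(m)\ge|m|^2/2-\phi(\|A\|^{1/2}|m|)$. Put $|m|=\|A\|^{1/2}t$. Since $|\phi'|\le1\le\|A\|$,
\[
 f_N(m)\ge\frac{t^2}2-\phi(t)+(\|A\|-1)\Bigl(\frac{t^2}2-t\Bigr)\ge f_*-\frac{\|A\|-1}2 .
\]
We insert this in (\ref{main}) and use the standard bound $\av{\|A-1\|}\le\mathrm{const}\cdot\sqrt\alpha$ for $p\le N$ \cite[Theorem 4.6.1]{Ver}. This completes the proof of the main result.

\begin{theorem}
Let $T\ge0$ and $\Delta>0$. For fixed $p$ and $N\to\infty$, almost surely $F\to\min f=f_*$, and the Gibbs distribution of $M$ concentrates on the points $\pm m_*e_\mu$. The overlap $m_*$ is positive if and only if $\tanh\beta\Delta>\Delta$. For all $p\le N$,
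\[
 \av{|F-f_*|}\le C_0(1+\Delta+T)\sqrt{p/N}
\]
with an absolute constant $C_0$.
\end{theorem}

At $T=0$ and $\Delta\le1$, this gives $m_*=\sqrt{1-\Delta^2}$ and $f_*=-(1+\Delta^2)/2$.

\subsection{Symmetric solutions and their stability}

Consider a stationary point of (\ref{f}) whose first $l$ components equal a number $m>0$ and whose other components vanish. We call it stable if the Hessian of $f$ is positive definite, and unstable if the Hessian has a negative eigenvalue. With $z_l=\xi^1+\dots+\xi^l$, the equation of state is
\begin{equation}
 m=\av{\xi^1\phi'(mz_l)},\qquad\text{or}\qquad l=\av{z_l^2\chi(mz_l)} .
 \label{EOS}
\end{equation}
The last average decreases strictly from $l\chi(0)$ to $0$. Hence a solution exists exactly when $\chi(0)>1$, and it is unique. Near the critical line, $\av{z_l^4}=l(3l-2)$ gives
\[
 m^2\simeq\frac{2(\chi(0)-1)}{(3l-2)|\chi''(0)|}.
\]

The Hessian $\delta_{\mu\nu}-\av{\xi^\mu\xi^\nu\phi''(mz_l)}$ has the eigenvalues
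\[
 \lambda_1=1-\frac1l\av{z_l^2\phi''(mz_l)},\qquad
 \lambda_2=1-\av{\phi''(mz_l)},\qquad
 \lambda_3=1-\av{\phi''(mz_{l-2})},
\]
with multiplicities $1$, $p-l$ and $l-1$. Since $\phi''(h)<\chi(h)$ for $h\ne0$, equation (\ref{EOS}) implies $\lambda_1>0$. For $l=1$ we have $\lambda_2=\lambda_1$, so this solution is stable.

For $l\ge2$, the partial fraction expansion of $\tanh$ gives
\[
 \phi'(h)=\sum_{n\ge0}\frac{2Th}{h^2+a_n^2}=\int_0^\infty\sin(kh)\,\nu(k)\,\dd k,
 \qquad \nu(k)=2T\sum_{n\ge0}e^{-a_nk},
\]
where $a_n=[\Delta^2+\pi^2T^2(n+\frac12)^2]^{1/2}$. At $T=0$ the sums become integrals. In either case $0<k\nu(k)\le(4/\pi)e^{-k\Delta/2}$. The first form of (\ref{EOS}) now reads $2m=\int_0^\infty\cos^{l-2}(km)\sin(2km)\nu(k)\,\dd k$. Consequently
\begin{equation}
 \lambda_3=-\int_0^\infty\cos^{l-2}(km)\Bigl[k-\frac{\sin2km}{2m}\Bigr]\nu(k)\,\dd k .
\end{equation}
The bracket is positive, so $\lambda_3<0$ for even $l$. For any $l\ge2$, as a point of the critical line is approached, $\lambda_3/m^2\to-\frac23\int k^3\nu\,\dd k<0$.

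Finally let $l$ be odd, $T=0$ and $\Delta\to0$. Then $m\to\av{|z_l|}/l>0$, and $z_l$ and $z_{l-2}$ never vanish. As $\phi''(h)=\Delta^2(h^2+\Delta^2)^{-3/2}$, all the eigenvalues tend to $1$. We have shown the following.

\begin{theorem}
Let $T\ge0$, $\Delta>0$ and $1\le l\le p$. The symmetric solution with $l$ components exists if and only if $\tanh\beta\Delta>\Delta$. It is always stable for $l=1$ and always unstable for even $l$. For odd $l\ge3$ it is unstable near the critical line, and it is stable at $T=0$ when $\Delta$ is small enough.
\end{theorem}

At $T=0$ this is the classical picture \cite{AGS}, with $\Delta$ in the place of the temperature. In Ref.~\cite{NN} the distinction between even and odd $l$ was conjectured from the cases $l\le5$. The eigenvalue for fluctuations in the Trotter direction, checked there numerically, is a positive multiple of $\lambda_1$.

\section{Extensively Many Patterns at Small Load}

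We now set $T=0$ and $\Delta=1-\tau\sqrt\alpha$, with $\tau\in\mathbb R$ fixed. First $N\to\infty$ with $p/N$ tending to a positive number, and then that number tends to zero. In \S3.1--\S3.3 and in the Appendix, $o(1)$ denotes a quantity that vanishes in probability in this double limit. A bar denotes the average over sites.

\subsection{Form of the ground-state energy}

Put $W=(A-1)/\sqrt\alpha$ and $m=\alpha^{1/4}y$. We describe $y\in\mathbb R^p$ by two numbers, $\rho\ge0$ and $s\in[0,1]$, defined by
\[
 |y|^2=\rho,\qquad\sum_\mu y_\mu^4=\rho^2(1-s^2)^2 ,
\]
with $s=1$ if $y=0$. Thus $s=0$ for a single pattern, and $s\simeq1$ when $y$ is spread over many patterns. Note that
\[
 \av{(\xi\cdot y)^4}=D(s)\rho^2,\qquad D(s)=3-2(1-s^2)^2 .
\]
The Appendix proves three facts, which concern the patterns alone.
\begin{itemize}
\item[(a)] $\|W\|\le2+o(1)$, and $y\cdot Wy\le(2s+o(1))\rho$ uniformly in $y$.
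\item[(b)] For fixed $R$ and $B$, uniformly in $|y|\le R$,
\[
 \Bigl|\,\overline{\min\{(\xi_i\cdot y)^4,B^4\}}-D(s)\rho^2\Bigr|\le15R^6/B^2+o(1).
\]
\item[(c)] Given numbers $\rho>0$ and $0<s<1$, there is a vector $y$, depending on the patterns, with $|y|^2=\rho$, $y\cdot Wy=2s\rho+o(1)$ and $\overline{(\xi_i\cdot y)^4}\le D(s)\rho^2+o(1)$.
\end{itemize}

We use the identity
\[
 \sqrt{h^2+\Delta^2}=\Delta+\frac{h^2}{2\Delta}-\frac{h^4}{2\Delta(\Delta+\sqrt{h^2+\Delta^2})^2}.
\]
The last fraction increases with $|h|$. For any fixed $B$ it follows that
\[
 \frac{f_N(m)+\Delta}\alpha\ge-\frac{\tau|y|^2+y\cdot Wy}{2\Delta}
 +\frac{1-o(1)}8\,\overline{\min\{(\xi_i\cdot y)^4,B^4\}} .
\]
Apply (a) and (b), and take $B$ large. Uniformly on any ball $|y|\le R$, the left-hand side is then at least $L(\rho,s)-o(1)$, where
\begin{equation}
 L(\rho,s)=-\frac{\tau+2s}2\,\rho+\frac{D(s)}8\,\rho^2 .
 \label{L}
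\end{equation}
Choose $R$ so that $L\ge2$ for $\rho\ge R^2$. Along each ray, $f_N(m)+\Delta$ is a convex function of $|m|^2$ that vanishes at the origin. The lower bound $2-o(1)$ on the sphere $|y|=R$ therefore holds outside it too. Inequality (\ref{main}) now gives
\begin{equation}
 F\ge-\Delta+\alpha\bigl[\langle\min\{L,1\}\rangle-\tfrac12-o(1)\bigr].
 \label{lower}
\end{equation}

\subsection{Trial state}

The term $-\alpha/2$ in (\ref{lower}) is attained by a state whose overlaps fluctuate. Take $y$ from (c). Let $x\in\mathbb R^p$ be Gaussian with mean $\alpha^{1/4}y$ and covariance $(\kappa/N)\mathbf 1$, where $\kappa=\alpha^{-1/4}$, and put $\theta_i=\xi_i\cdot x$. Given $x$, draw independent signs $\sigma_i$ with means $\sin\theta_i$. We write $\E$ for the average over $(x,\sigma)$ at fixed patterns, and $P$ for the law of $\sigma$. The trial state is $\psi(\sigma)=\sqrt{P(\sigma)}$.

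Let $u_i$ be the conditional mean of $\sigma_i$ given the other spins. It is also the conditional mean of $\sin\theta_i$. The function $\sqrt{1-u^2}+u^2/2$ is concave, so
\begin{equation}
 \langle\psi|\sigma_i^x|\psi\rangle=\E\sqrt{1-u_i^2}\ \ge\ \E\cos\theta_i+\tfrac12\E(\sin\theta_i-u_i)^2 .
 \label{sx}
\end{equation}
We bound the last term by the argument of Van Trees \cite{VT}. Apply $\xi_i\cdot\nabla_x$ to the logarithm of the joint density of $x$ and $(\sigma_j)_{j\ne i}$. The result is
\[
 S_i=-\frac N\kappa\,\xi_i\cdot(x-\E x)+\sum_{j\ne i}(\xi_i\cdot\xi_j)\frac{\sigma_j\cos\theta_j}{1+\sigma_j\sin\theta_j}.
\]
For almost every $x$, the fractions in the sum are conditionally independent with mean $0$ and variance $1$. Hence $\E S_i^2\le Np(\kappa^{-1}+\|A\|)$. Integration by parts in $x$ gives $\E[(\sin\theta_i-u_i)S_i]=-p\,\E\cos\theta_i$. By the Cauchy--Schwarz inequality,
\[
 \E(\sin\theta_i-u_i)^2\ge\frac{\alpha(\E\cos\theta_i)^2}{\kappa^{-1}+\|A\|}
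 \ge\frac{\alpha(1-\E\theta_i^2)}{\kappa^{-1}+\|A\|}.
\]
Since $\E\overline{\theta_i^2}=\sqrt\alpha\,y\cdot Ay+\kappa\alpha=o(1)$, the site average of this bound is $\alpha(1-o(1))$.

With $v=\overline{\xi_i\sin\theta_i}$, the interaction energy per spin of $\psi$ is $\frac12\E\bigl[-|v|^2+\alpha\,\overline{\sin^2\theta_i}\bigr]$. We use $-|v|^2\le|x|^2-2x\cdot v$ together with (\ref{sx}), and find
\[
 F\le\E\Bigl[\tfrac12|x|^2-\overline{\theta_i\sin\theta_i+\Delta\cos\theta_i}\Bigr]-\frac\alpha2+o(\alpha).
\]
Integrating $\theta\cos\theta\ge\theta-\theta^3/2$ for $\theta\ge0$ gives $\theta\sin\theta+\cos\theta\ge1+\theta^2/2-\theta^4/8$. Hence, for all real $\theta$,
\[
 \theta\sin\theta+\Delta\cos\theta\ge\Delta+\frac{2-\Delta}2\,\theta^2-\Bigl(\frac18+\frac{|1-\Delta|}{24}\Bigr)\theta^4 .
\]
Only Gaussian moments remain. As $\Tr A=p$ and each $\theta_i$ has variance $\kappa\alpha=\alpha^{3/4}$, they are
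\[
 \E\bigl[|x|^2-(2-\Delta)\overline{\theta_i^2}\bigr]=-\alpha(\tau\rho+y\cdot Wy)+o(\alpha),
 \qquad \E\overline{\theta_i^4}=\alpha\,\overline{(\xi_i\cdot y)^4}+o(\alpha).
\]
By (c) we conclude that
\begin{equation}
 F\le-\Delta+\alpha\bigl[L(\rho,s)-\tfrac12+o(1)\bigr].
 \label{upper}
\end{equation}
Since $L$ is continuous, we may replace it here by its minimum over $\rho\ge0$ and $0\le s\le1$.

\subsection{Phase diagram near $\alpha=0$ at $T=0$}

The bounds (\ref{lower}) and (\ref{upper}) match, because $\min L\le0$. By Markov's inequality they also force the parameters $(\rho,s)$ of $\alpha^{-1/4}m$ to concentrate on the minimizers of $L$. The Gaussian error $m-M$ has mean square $\alpha$ and is negligible on the scale $\alpha^{1/4}$.

At given $s$, the minimum of $L$ lies at $\rho=2(\tau+2s)_+/D(s)$, where $t_+=\max\{t,0\}$. Its value is $-(\tau+2s)_+^2/(2D(s))$. If $\tau\le-2$, then $\rho=0$. If $\tau>-2$, we compare $(\tau+2s)/\sqrt{D(s)}$ with $(\tau+2)/\sqrt3$. This shows that $s=1$ is the only minimizer for $\tau<\tau_*$ and is not a minimizer for $\tau>\tau_*$, where
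\begin{equation}
 \tau_*=\min_{0\le s<1}\frac{2\bigl(\sqrt{D(s)}-\sqrt3\,s\bigr)}{\sqrt3-\sqrt{D(s)}}\approx2.207 .
\end{equation}
Finally, $\rho(1-s^2)^2\le\max_\mu y_\mu^2\le\rho(1-s^2)$. We have proved the following.

\begin{theorem}
Let $T=0$ and $\Delta=1-\tau\sqrt\alpha$ with $\tau$ fixed. In probability, as $N\to\infty$ and then $\alpha\to0$,
\[
 \frac{F+\Delta}\alpha\to-\frac12-\max_{0\le s\le1}\frac{(\tau+2s)_+^2}{2D(s)} .
\]
In the same limit, the rescaled overlap $y=\alpha^{-1/4}M$ measured in the ground state behaves as follows.
\begin{itemize}
\item[\rm(P)] If $\tau\le-2$, then $|y|\to0$.
\item[\rm(SG)] If $-2<\tau<\tau_*$, then $|y|^2\to\frac23(\tau+2)$ and $\max_\mu|y_\mu|\to0$.
\item[\rm(R)] If $\tau>\tau_*$, then $\max_\mu|y_\mu|$ exceeds a positive constant, depending on $\tau$, with probability tending to one.
\end{itemize}
\end{theorem}

The names paramagnetic, spin glass and retrieval refer here to these properties of the overlaps.

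\subsection{Comparison with the approximate equations of state}

In this subsection we take the ground-state equations of Ref.~\cite{NN} as given and recover their three analytic boundaries. Put $\gamma(x)=x/\sqrt{1+x^2}$ and $h=m+\sqrt{\alpha r}\,z$, where $m$ is now a number and $\E$ averages over a standard Gaussian $z$. The equations are
\begin{equation}
 m=\E\gamma(h/\Delta),\quad q=\E\gamma(h/\Delta)^2,\quad
 C=\frac{\E\gamma'(h/\Delta)}\Delta<1,\quad r=\frac q{(1-C)^2}.
 \label{NNeq}
\end{equation}
The classical equations \cite{AGS} result from replacing $\gamma$ by $\tanh$ and $\Delta$ by $T$. In both cases $\gamma$ is odd, $\gamma'$ decreases strictly to zero in $|x|$, and $\gamma(x)=x-cx^3+\cdots$ with $c>0$.

Set $a=m/\Delta$, $b=\sqrt{\alpha r}/\Delta$ and $\Gamma(a)=\E\gamma(a+bz)$. Then (\ref{NNeq}) becomes
\begin{equation}
 \Delta a=\Gamma(a),\qquad\sqrt{\alpha q}=b\,[\Delta-\Gamma'(a)] .
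 \label{par}
\end{equation}
For $a=0$ and $b>0$ this says $\Delta=\E\gamma'(bz)+\sqrt{\alpha\,\E\gamma(bz)^2}/b$. The right-hand side decreases strictly from $1+\sqrt\alpha$ to $0$. A spin-glass solution thus exists exactly when $\Delta<1+\sqrt\alpha$.

For $a\ne0$, equation (\ref{par}) expresses $\Delta$ and $\alpha$ explicitly through $a$ and $b$. Since $\Delta=\int_0^1\E\gamma'(ta+bz)\,\dd t$, the limit $\Delta\to1$ forces $a,b\to0$. Uniformly in $a/b$, Taylor's formula then gives
\[
 1-\Delta\simeq c(a^2+3b^2),\qquad q\simeq a^2+b^2,\qquad
 \Delta-\Gamma'(a)=-\frac1a\int_0^at\,\Gamma''(t)\,\dd t\simeq2ca^2 .
\]
With $\eta=\sqrt{1+a^2/b^2}$ we obtain
\begin{equation}
 \sqrt\alpha\simeq\frac{2ca^2}\eta,\qquad\tau\simeq\frac{\eta(\eta^2+2)}{2(\eta^2-1)} .
 \label{eta}
\end{equation}
The least value of $\tau$ is $1.95\ldots$, attained at $\eta^2=(5+\sqrt{33})/2$. The coefficient $c$ has dropped out of $\tau$. Thus these two boundaries are the same for the classical and the quantum equations.

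On solutions of (\ref{NNeq}), the energy used in Ref.~\cite{NN} is $\frac12m^2-\frac\alpha2(1-rC^2)-\E\sqrt{h^2+\Delta^2}$. Write $m^2+\alpha r=\rho\sqrt\alpha$ and $\alpha r=s^2\rho\sqrt\alpha$, and note that $rC^2=r-2\sqrt{qr}+q$. For bounded $\tau$, expansion of the square root turns this energy into $-\Delta+\alpha[L(\rho,s)-\frac12+o(1)]$, with $L$ as in (\ref{L}). To leading order, (\ref{par}) with $c=\frac12$ gives
\[
 (\rho,s)=\bigl(\tfrac23(\tau+\eta),\,1/\eta\bigr)\quad(m\ne0),\qquad
 (\rho,s)=\bigl(\tfrac23(\tau+1),\,1\bigr)\quad(m=0).
\]
By (\ref{eta}), the first value of $L$ minus the second is $(\eta^2+2)(3-\eta)/[12(\eta+1)]$. It vanishes at $\eta=3$, which gives the third boundary, $\tau=33/16$.

So the energy expression of Ref.~\cite{NN} has the correct limiting form, but (\ref{NNeq}) does not select its minimum. In the spin-glass regime these equations predict a total squared overlap $\frac23(\tau+1)_+\sqrt\alpha$, whereas Theorem 3 gives $\frac23(\tau+2)\sqrt\alpha$.

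\section{Summary and Discussion}

The reduction of the quantum network to independent spins consists of the identity (\ref{IMS}) and the inequality (\ref{Jensen}). For finitely many patterns it gives the free energy and the concentration of the overlaps together. It confirms the conclusion of Ref.~\cite{NN} that the transverse field weakens retrieval in the same way as temperature does.

For extensively many patterns, the same inequality is sharp to order $\alpha$ near $(\alpha,\Delta)=(0,1)$ at $T=0$. The three regimes and the square-root form of their boundaries survive, but the coefficients change. In particular, the spin-glass regime sets in at $1+2\sqrt\alpha$ to leading order, so the agreement with the classical line $T=1+\sqrt\alpha$ belongs to the approximate equations.

We have not determined the phase boundaries at fixed $\alpha>0$. Nor have we treated metastable retrieval at extensive load, the Edwards--Anderson parameter, or replica symmetry breaking. The statements of Ref.~\cite{NN} on these points are not proved here.

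\appendix
\section{Estimates on the Random Patterns}

We use two published results.

The first is from Ref.~\cite[Theorems 2.5 and 2.10, Remark 2.7]{BEKYY}. If $p/N\to\alpha\in(0,1)$, the extreme eigenvalues of $A$ converge in probability to $(1\pm\sqrt\alpha)^2$. Moreover, for real $x>(1+\sqrt\alpha)^2$,
\[
 \max_{\mu,\nu}\Bigl|(x-A)^{-1}_{\mu\nu}-\delta_{\mu\nu}\int\frac{\varrho_\alpha(\dd t)}{x-t}\Bigr|\to0
\]
in probability, where $\varrho_\alpha$ is the Marchenko--Pastur law. In the variable $(t-1)/\sqrt\alpha$, this law tends to the semicircle law as $\alpha\to0$. In our double limit we therefore have $\|W\|\le2+o(1)$ and, for fixed $0<a<1$,
\begin{equation}
 \max_{\mu,\nu}|G_{\mu\nu}-a\delta_{\mu\nu}|=o(1),\qquad G=(z-W)^{-1},\quad z=a+\frac1a .
 \label{local}
\end{equation}

The second is the combination of the symmetrization and contraction inequalities \cite[Lemma 6.3, Theorem 4.12]{LT}. If $g(0)=0$ and $g$ has Lipschitz constant $\ell$, then
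\begin{equation}
 \av{\sup_{|y|\le R}\bigl|\overline{g(\xi_i\cdot y)}-\av{g(\xi\cdot y)}\bigr|}
 \le4\ell R\,\av{|\overline{\xi_i}|}\le4\ell R\sqrt\alpha .
 \label{contr}
\end{equation}

\paragraph{Proof of (a).}
Let $|y|=1$. Let $w$ be obtained from $y$ by setting to zero the components of modulus at most $\delta$. Then $\sum_\mu|w_\mu|\le1/\delta$, and $(1-s^2)^2\le|w|^4+\delta^2$. With probability tending to one, $G$ is positive definite. Expanding $(y-Gw/a)\cdot G^{-1}(y-Gw/a)\ge0$ and using (\ref{local}), we get
\[
 z-y\cdot Wy\ge\frac{2|w|^2}a-\frac{w\cdot Gw}{a^2}\ge\frac{1-s^2-\delta}a-o(1).
\]
Equivalently, $y\cdot Wy\le2s+[(a-s)^2+\delta]/a+o(1)$, uniformly in $y$. Take $\delta=n^{-2}$, and let $a$ be a point of $\{1/n,\dots,(n-1)/n\}$ nearest to $s$. The bound becomes $2s+2/n+o(1)$, and $n$ is arbitrary.

\paragraph{Proof of (b).}
Apply (\ref{contr}) to $g(t)=\min\{t^4,B^4\}$. Then use $0\le t^4-g(t)\le t^6/B^2$ and $\av{(\xi\cdot y)^6}\le15|y|^6$.

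\paragraph{Proof of (c).}
Take $a=s$ and $y=\sqrt\rho\,Ge_1/|Ge_1|$. This is the familiar form of the ground state of a spherical spin glass in a field \cite{KTJ}. To the right of the spectrum $G_{11}$ is convex in $z$, so its limit in (\ref{local}) may be differentiated. This gives $|Ge_1|^2=-\partial_zG_{11}=s^2/(1-s^2)+o(1)$. Hence
\[
 y_1^2=\rho(1-s^2)+o(1),\qquad
 y\cdot Wy=\rho\Bigl(z-\frac{G_{11}}{|Ge_1|^2}\Bigr)=2s\rho+o(1).
\]
In particular $3|y|^4-2\sum_\mu y_\mu^4\le D(s)\rho^2+o(1)$. The bound on the fourth moment follows from (b) with $B\to\infty$, provided that $\overline{(\xi_i\cdot Ge_1)^6}$ is bounded in probability.

To see that it is, put $k=2/(z-2)$ and restrict to the event $0<G\le k$, whose probability tends to one. The matrix $G_i=[z-W+\xi_i\xi_i^{\mathsf T}/(N\sqrt\alpha)]^{-1}$ does not depend on $\xi_i$, and on this event $0<G_i\le k$. The resolvent identity gives
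\[
 |\xi_i\cdot Ge_1|=\Bigl(1+\frac{\xi_i\cdot G\xi_i}{N\sqrt\alpha}\Bigr)|\xi_i\cdot G_ie_1|
 \le(1+k\sqrt\alpha)\,|\xi_i\cdot G_ie_1| .
\]
Whenever $0<G_i\le k$, the average of $(\xi_i\cdot G_ie_1)^6$ over $\xi_i$ is at most $15k^6$. Averaging over $i$ and applying Markov's inequality completes the proof.

\end{document}
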